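# A Short Proof of a Semicontinuity Theorem for the Subdifferential of a Conjugate Function

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper lower semicontinuous convex function on a real Banach space $X$, and let $x^*\in\operatorname{int}(\operatorname{dom}f^*)$. Chakrabarty, Shunmugaraj and Zălinescu characterized the norm-to-weak Hausdorff upper semicontinuity at $x^*$ of $\partial f^*$ and of $X\cap\partial f^*$, and showed that the first property implies the second. We give a short proof of their whole theorem, based on the canonical projection of $X^{***}$ onto $X^*$. Their theorem for the norm topology is then deduced from it.

*Mathematics Subject Classification:* Primary 46G05, 49N15; Secondary 46B10, 46B20

## 1. Introduction

Giles, Gregory and Sims [7] described the upper semicontinuity of the duality mapping of a Banach space by means of slices of the dual ball and, for the weak topology, by a weak\* density condition. Gregory [9] studied upper semicontinuity for subdifferentials of convex functions, and Benítez and Montesinos [1] characterized its weak form through the biconjugate. Godefroy and Indumathi [8, Th. 2.3] then proved that norm-to-weak Hausdorff upper semicontinuity passes from the duality mapping of $X^*$ to the preduality mapping. Chakrabarty, Shunmugaraj and Zălinescu [3, Th. 5.7] extended this to the conjugate of any proper lower semicontinuous convex function $f$ on a Banach space, at any interior point $x^*$ of $\operatorname{dom}f^*$. The purpose of this note is to simplify the proof of that theorem.

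The difficulty is to find enough elements of $X$ in $\partial f^*(x^*)\subset X^{**}$; it is not even evident that there is one. The only proof known to us is that of [3], whose authors state that they follow [8]. It starts from a Goldstine-type lemma with control of distances [3, Lem. 4.5] and takes four further steps [3, Facts 5.8–5.11]:

- a weak\* limit in the fourth dual is converted into a norm approximation;
- this approximation is iterated to construct a Cauchy sequence in $X$;
- the resulting distance formula is used to improve the first step;
- the improved statement is applied to the convex hull of a suitable net.

We replace all of this by one inequality for the support function $\sigma_K$ of $K:=\partial f^*(x^*)$, namely
$$\sigma_K(\varphi|_X)\le\sigma_K(\varphi)\quad\forall\varphi\in X^{***}.$$
It follows in one line from the semicontinuity hypothesis. It also exhibits the sublevel sets of $\sigma_K$ in the unit ball of $X^*$ as continuous images of weak\* compact sets, and the density of $X\cap K$ in $K$ follows (Proposition 3.1). Apart from basic convex duality and weak\* compactness, we use only the Brøndsted–Rockafellar theorem, which the proof in [3] needs as well. The two groups of equivalences in the theorem are proved together (Proposition 4.1).

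The complete statement, with one more equivalent condition, is Theorem 4.2. This condition quickly yields the corresponding result for the norm topology [3, Th. 5.17], which is Theorem 5.1. No result of [3] or [8] is used in the proofs.

## 2. Notation and preliminary results

All spaces are real. A Banach space $E$ is identified with its image in $E^{**}$, and $U_E$ is its closed unit ball. We write $\Gamma(E)$ for the class of proper lower semicontinuous (lsc) convex functions on $E$. For $g\in\Gamma(E)$, the successive conjugates $g^*,g^{**},g^{***}$ are defined on $E^*,E^{**},E^{***}$, and
$$\partial_\eta g(e):=\{e^*\in E^*\mid g(e)+g^*(e^*)\le\langle e,e^*\rangle+\eta\},\qquad\partial g:=\partial_0g.$$
These sets increase with $\eta$ and are empty for $\eta<0$.

The indicator function $\iota_A$ equals $0$ on $A$ and $+\infty$ elsewhere. The support function of a nonempty set $A\subset E$ is $\sigma_A(e^*):=\sup_{e\in A}\langle e,e^*\rangle$. When $A\subset E^{**}$, the function $\sigma_A$ is defined on $E^{***}$, and in particular on $E^*$. If such an $A$ is convex, the separation theorem describes its weak\* closure:
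$$\overline A^{\,w^*}=\{\zeta\in E^{**}\mid\langle e^*,\zeta\rangle\le\sigma_A(e^*)\ \ \forall e^*\in E^*\}.\tag{1}$$

A multifunction $M$ from a topological space into $E$ is *weakly H-usc* at $s$ if, for each weak neighborhood $V$ of $0$ in $E$, one has $M(s')\subset M(s)+V$ for all $s'$ near $s$. Using norm neighborhoods instead defines *norm H-usc*. The domains of our multifunctions always carry their norm topologies. The weak topology of $X^{**}$ is $\sigma(X^{**},X^{***})$.

We use three classical facts about $g\in\Gamma(E)$, with $E$ a Banach space; see [11, Chs. 2 and 3].

**(A) Biconjugation.** One has $g^{**}|_E=g$. Hence $e^*\in\partial_\eta g(e)$ if and only if $e\in\partial_\eta g^*(e^*)$, for $e\in E$ and $e^*\in E^*$. Every proper convex weak\* lsc function on $E^*$ is the conjugate of a member of $\Gamma(E)$.

**(B) Continuity.** If $e\in\operatorname{int}(\operatorname{dom}g)$, then $g$ is continuous at $e$, and $\partial_\eta g(e)$ is nonempty, convex and weak\* compact for each $\eta\ge0$. The directional derivative satisfies $g'(e,\cdot)=\sigma_{\partial g(e)}$ on $E$.

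**(C) The Brøndsted–Rockafellar theorem [2].** If $\delta>0$ and $e^*\in\partial_{\delta^2}g(e)$, there exist $e_1\in E$ and $e_1^*\in\partial g(e_1)$ with $\|e_1-e\|\le\delta$ and $\|e_1^*-e^*\|\le\delta$. In particular, the range $\operatorname{Im}\partial g$ is norm dense in $\operatorname{dom}g^*$.

## 3. Auxiliary results

From here on $X$ is a Banach space, and
$$R:X^{***}\to X^*,\qquad R\varphi:=\varphi|_X,$$
is Dixmier's projection [4]. It fixes the elements of $X^*$, does not increase norms, and is continuous for the weak\* topologies.

**Proposition 3.1.** *Let $K\subset X^{**}$ be nonempty, convex and weak\* compact. Then $K=\overline{X\cap K}^{\,w^*}$ if and only if*
$$\sigma_K(R\varphi)\le\sigma_K(\varphi)\quad\forall\varphi\in X^{***}.\tag{2}$$

**Proof.** If $X\cap K$ is weak\* dense in $K$, then $\sigma_K(R\varphi)=\sigma_{X\cap K}(\varphi)\le\sigma_K(\varphi)$.

Conversely, assume (2), and set $p:=\sigma_K|_{X^*}$ and $q:=p+\iota_{U_{X^*}}$. For every $c\in\mathbb R$,
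$$\{u\in X^*\mid q(u)\le c\}=R\big(\{\varphi\in U_{X^{***}}\mid\sigma_K(\varphi)\le c\}\big).$$
Here $\subset$ holds because $R$ fixes $X^*$, and $\supset$ holds by (2). The set to which $R$ is applied is weak\* compact, since $\sigma_K$ is a supremum of weak\* continuous functions on $X^{***}$. Hence $q$ is weak\* lsc, and by (A) we have $q=k^*$ for some $k\in\Gamma(X)$.

By (C), the points $u$ for which $\partial q(u)$ contains some $x\in X$ are dense in the open unit ball of $X^*$. Take such $u$ and $x$. The convex functions $p$ and $q$ agree near $u$, so $x\in\partial p(u)$. Thus
$$\langle x,v\rangle\le p(u+v)-p(u)\le p(v)\quad\forall v\in X^*.$$
By (1) we get $x\in K$, and the choice $v=-u$ gives $\langle x,u\rangle\ge p(u)$. Therefore $X\cap K\neq\emptyset$ and $\sigma_{X\cap K}(u)=p(u)$. Both functions are norm continuous and positively homogeneous, so they agree on all of $X^*$. Now apply (1). □

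The idea of obtaining density from weak\* lower semicontinuity on balls is not new. It is used, together with the Krein–Šmulian theorem, in [3, Lem. 5.16], where it is credited to Franchetti and Payá [5, Th. 3.3]; see also Magajna [10, Th. 2.2]. In those arguments the lower semicontinuity comes from uniform convergence of difference quotients. No such uniformity is available for the weak topology, and the projection $R$ takes its place.

Now let $f\in\Gamma(X)$ and $x^*\in\operatorname{int}(\operatorname{dom}f^*)$. Replacing $f$ by $f-x^*+f^*(x^*)$ replaces $f^*$ and $f^{***}$ by $f^*(x^*+\cdot)-f^*(x^*)$ and $f^{***}(x^*+\cdot)-f^*(x^*)$. So in all the proofs we may assume that
$$x^*=0\in\operatorname{int}(\operatorname{dom}f^*),\qquad f^*(0)=0.\tag{3}$$

In order to treat $X\cap\partial f^*$ and $\partial f^*$ together, let
$$(Z,h)\ \text{ be either }\ (X,f)\ \text{ or }\ (X^{**},f^{**}),\qquad L_\eta:=\{z\in Z\mid h(z)\le\eta\}.$$
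In both cases $X^*\subset Z^*$, and (A) gives $h=f^{**}|_Z$ and $h^*|_{X^*}=f^*$. Consequently $\inf h=-h^*(0)=0$ and
$$Z\cap\partial_\eta h^*(u)=Z\cap\partial_\eta f^*(u)\quad\forall u\in X^*,\qquad L_\eta=Z\cap\partial_\eta f^*(0).\tag{4}$$
By (B), $f^*\le1$ on $rU_{X^*}$ for some $r>0$. Then $h\ge r\|\cdot\|-1$, and so $h^*\le1$ on $rU_{Z^*}$. Thus (B) applies to $h^*$ at $0$.

**Lemma 3.2.** *Assume (3) and let $\eta>0$. There exists $\delta>0$ such that*
$$Z\cap\partial_\delta h^*(\varphi)\subset L_\eta\quad\forall\varphi\in\delta U_{Z^*}.\tag{5}$$
*Moreover,*
$$\sigma_{\partial h^*(0)}(\varphi)\le\sigma_{L_\eta}(\varphi)\quad\forall\varphi\in Z^*.\tag{6}$$

**Proof.** Let $0<\delta\le r/2$, $\|\varphi\|\le\delta$ and $z\in Z\cap\partial_\delta h^*(\varphi)$. Then
$$2h(z)+2h^*(\varphi)\le\langle z,2\varphi\rangle+2\delta\le h(z)+h^*(2\varphi)+2\delta.$$
All terms are finite, so $h(z)\le h^*(2\varphi)-2h^*(\varphi)+2\delta$. Since $h^*$ is continuous and vanishes at $0$, this proves (5) for small $\delta$.

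For $\|\varphi\|\le\delta$, (5) says that every $z$ attaining the supremum in the definition of $h^*(\varphi)$ to within $\delta$ belongs to $L_\eta$. As $h\ge0$, it follows that
$$\sigma_{\partial h^*(0)}(\varphi)\le h^*(\varphi)=\sup_{z\in L_\eta}\big(\langle z,\varphi\rangle-h(z)\big)\le\sigma_{L_\eta}(\varphi).$$
Positive homogeneity gives (6). □

Inclusion (5) is a form of an estimate from the proof of Gregory's theorem [9, Th. 3.1], as presented in [3, Th. 2.1].

## 4. Continuity properties for the weak topology

We first establish the equivalences, for both choices of $(Z,h)$ at once.

**Proposition 4.1.** *Under (3), the following conditions are equivalent:*

(a) *$u\mapsto Z\cap\partial f^*(u)$, from $X^*$ into $Z$, is weakly H-usc at $0$;*

(b) *$\eta\mapsto L_\eta$, from $\mathbb R$ into $Z$, is weakly H-usc at $0$;*

(c) *$\partial h^*(0)=\overline{L_0}^{\,w^*}$ in $Z^{**}$.*

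**Proof.** (b) ⇒ (a) follows from (4) and (5).

(a) ⇒ (b) Let $V$ be a convex weak neighborhood of $0$ in $Z$. Choose $\delta>0$ such that $\delta U_Z\subset\frac12V$ and $Z\cap\partial f^*(u)\subset L_0+\frac12V$ for $u\in\delta U_{X^*}$. Let $z\in L_{\delta^2}$. Apply (C) to $0\in\partial_{\delta^2}f(z)$ if $Z=X$, and to $z\in\partial_{\delta^2}f^*(0)$ if $Z=X^{**}$. In either case we get $u\in\delta U_{X^*}$ and $z'\in Z\cap\partial f^*(u)$ with $\|z-z'\|\le\delta$. Hence $z\in L_0+V$.

(b) ⇒ (c) The sets $L_\eta$ with $\eta>0$ are nonempty, so (b) forces $L_0\ne\emptyset$. Given $\varphi\in Z^*$ and $\varepsilon>0$, apply (b) to $V=\{z\mid\langle z,\varphi\rangle<\varepsilon\}$. Together with (6), this gives $\sigma_{\partial h^*(0)}(\varphi)\le\sigma_{L_0}(\varphi)+\varepsilon$. By (1), $\partial h^*(0)\subset\overline{L_0}^{\,w^*}$. The reverse inclusion holds because $\partial h^*(0)$ is weak\* closed and contains $L_0$.

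(c) ⇒ (b) Let $W$ be a weak\* open neighborhood of $0$ in $Z^{**}$. As $\eta\downarrow0$, the weak\* compact sets $\partial_\eta h^*(0)$ decrease to $\partial h^*(0)$, which by (c) lies in the weak\* open set $L_0+W$. Hence $\partial_\eta h^*(0)\subset L_0+W$ for some $\eta>0$. Intersecting with $Z$ gives $L_\eta\subset L_0+(Z\cap W)$. The sets $Z\cap W$ form a base of weak neighborhoods of $0$ in $Z$, so (b) holds. □

For norms, equivalences of this kind go back to [7, Ths. 2.1 and 3.1] and [8, Lems. 2.1 and 2.2]; for convex functions see [1, 3]. The uses of (C) and of compactness above are the customary ones, as in [3, Props. 5.1 and 5.2].

We can now prove the main result. Assertions (i)–(vi) and the relations among them constitute [3, Th. 5.7].

**Theorem 4.2.** *Suppose that $X$ is a Banach space, $f\in\Gamma(X)$ and $x^*\in\operatorname{int}(\operatorname{dom}f^*)$. Among the assertions*

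(i) *$\partial f^*:X^*\rightrightarrows X^{**}$ is weakly H-usc at $x^*$;*

(ii) *$\eta\mapsto\partial_\eta f^*(x^*)\subset X^{**}$ is weakly H-usc at $0$;*

(iii) *$\partial f^{***}(x^*)$ is the weak\* closure of $\partial f^*(x^*)$ in $X^{****}$;*

(iv) *$X\cap\partial f^*:X^*\rightrightarrows X$ is weakly H-usc at $x^*$;*

(v) *$\eta\mapsto X\cap\partial_\eta f^*(x^*)\subset X$ is weakly H-usc at $0$;*

(vi) *$\partial f^*(x^*)$ is the weak\* closure of $X\cap\partial f^*(x^*)$ in $X^{**}$;*

(vii) *for each weak neighborhood $V$ of $0$ in $X^{**}$ there is $\eta>0$ with $X\cap\partial_\eta f^*(x^*)\subset\partial f^*(x^*)+V$,*

*one has* (i) ⇔ (ii) ⇔ (iii) ⇒ (iv) ⇔ (v) ⇔ (vi) ⇔ (vii).

**Proof.** Assume (3). Proposition 4.1 gives (i) ⇔ (ii) ⇔ (iii) for $Z=X^{**}$, and (iv) ⇔ (v) ⇔ (vi) for $Z=X$. Clearly (ii) implies (vii). So does (v), because $X\cap V$ is a weak neighborhood of $0$ in $X$. Only one implication remains.

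(vii) ⇒ (vi) Set $K:=\partial f^*(0)$ and $A_\eta:=X\cap\partial_\eta f^*(0)$. Given $\varphi\in X^{***}$ and $\varepsilon>0$, take the $\eta$ provided by (vii) for $V=\{z\in X^{**}\mid\langle z,\varphi\rangle<\varepsilon\}$. Using (6) for $Z=X$, then $A_\eta\subset X$, and finally $A_\eta\subset K+V$, we obtain
$$\sigma_K(R\varphi)\le\sigma_{A_\eta}(R\varphi)=\sigma_{A_\eta}(\varphi)\le\sigma_K(\varphi)+\varepsilon.$$
Hence (2) holds, and Proposition 3.1 gives (vi). □

For $f=\iota_{U_X}$ and $\|x^*\|=1$ one recovers [8, Th. 2.3]. When $K=\{\zeta\}$, condition (2) says just that $\zeta$ is annihilated by $\ker R=X^\perp$, that is, $\zeta\in X$. This case corresponds to the result of Giles [6] that a Banach space with smooth third dual is reflexive.

## 5. Continuity properties for the norm topology

The function $f^*$ is *directionally Fréchet differentiable* at $x^*$ if $t^{-1}[f^*(x^*+tu)-f^*(x^*)]$ converges to a finite limit as $t\downarrow0$, uniformly for $u\in U_{X^*}$. For $A\neq\emptyset$ put $\operatorname{gap}(A,B):=\inf\{\|a-b\|\mid a\in A,\ b\in B\}$, with $\inf\emptyset=\infty$.

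**Theorem 5.1.** *Suppose that $X$ is a Banach space, $f\in\Gamma(X)$ and $x^*\in\operatorname{int}(\operatorname{dom}f^*)$, and put $S(\eta,u):=X\cap\partial_\eta f^*(u)$. The following conditions are equivalent:*

(i) *$f^*$ is directionally Fréchet differentiable at $x^*$;*

(ii) *$S(\cdot,x^*)$ is norm H-usc at $0$;*

(iii) *$S$ is norm H-usc at $(0,x^*)$;*

(iv) *$S(0,\cdot)$ is norm H-usc at $x^*$;*

(v) *$\operatorname{gap}(S(0,u),S(0,x^*))\to0$ as $u\to x^*$ in $\operatorname{Im}\partial f$;*

(vi) *for each $\varepsilon>0$ there is $\eta>0$ with $S(\eta,x^*)\subset\partial f^*(x^*)+\varepsilon U_{X^{**}}$.*

**Proof.** Assume (3) and keep the notation $K$, $A_\eta$ of the preceding proof. By (B), $p:=\sigma_K|_{X^*}$ is the directional derivative of $f^*$ at $0$. Let $\varepsilon>0$.

(i) ⇒ (vi) Choose $t>0$ with $t^{-1}f^*(tu)\le p(u)+\varepsilon/2$ for $u\in U_{X^*}$, and put $\eta:=t\varepsilon/2$. For $x\in A_\eta$ and $\|u\|=1$ we have
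$$\langle x,u\rangle\le t^{-1}\big(f^*(tu)+\eta\big)\le p(u)+\varepsilon.$$
By (1), $x$ belongs to the weak\* compact convex set $K+\varepsilon U_{X^{**}}$.

(vi) ⇒ (ii) Assertion (vii) of Theorem 4.2 holds, so $A_0\neq\emptyset$ and $p=\sigma_{A_0}$. With $\eta$ as in (vi), each $x\in A_\eta$ therefore satisfies $\langle x,\cdot\rangle\le\sigma_{A_0}+\varepsilon\|\cdot\|$ on $X^*$. By separation in $X$, the point $x$ lies in the norm closure of $A_0+\varepsilon U_X$, and hence in $A_0+2\varepsilon U_X$.

(ii) ⇒ (iii) follows from (5) for $Z=X$, and (iii) ⇒ (iv) ⇒ (v) follow from the definitions.

(v) ⇒ (i) Choose $\delta>0$ such that $\delta U_{X^*}\subset\operatorname{int}(\operatorname{dom}f^*)$ and the gap in (v) is less than $\varepsilon$ for all $u\in\operatorname{Im}\partial f$ with $\|u\|<\delta$. For such $u$, take $y\in S(0,u)$ and $x\in A_0$ with $\|y-x\|<\varepsilon$. Since $f^*(u)=\langle y,u\rangle-f(y)\le\langle y,u\rangle$, we have
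$$0\le f^*(u)-p(u)\le\langle y-x,u\rangle\le\varepsilon\|u\|.$$
By (C) and continuity, $0\le f^*(u)-p(u)\le\varepsilon\|u\|$ for every $u$ with $\|u\|<\delta$. This proves (i). □

This is [3, Th. 5.17], where our condition (vi) is numbered (ix). The three further conditions listed there restate (ii), (iii) and (iv) with sequences: a multifunction $M$ on a metric space is norm H-usc at $s$ exactly when $d(x_n,M(s))\to0$ whenever $s_n\to s$ and $x_n\in M(s_n)$. The estimates in (i) ⇒ (vi) and (v) ⇒ (i) follow [9] and [3]. The separate density lemma [3, Lem. 5.16] is no longer needed, since Theorem 4.2 covers both topologies.
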